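# Nearly Tight Bounds for Reinforcement Learning with Graphical Feedback and Adversarial Initial States

Claude

*Autonomous unpublished manuscript*

## Abstract

In inventory control, one observed transition reveals the outcomes of many state-action pairs that were not played. Dann et al. (2020) modeled such side observations by a directed feedback graph and let an adversary choose the initial states. Their regret upper bound depends on the largest acyclic subgraph, while their lower bound depends on the independence number. The two quantities can be arbitrarily far apart.

We identify the parameter between them that determines the regret. If the adversary draws each initial state from one of $m$ unknown distributions, our algorithm has regret $\widetilde O(H\sqrt{\beta_mT})$ plus a lower-order term. Here $\beta_m$ is the graph parameter that Wen et al. (2024) introduced in a lower bound for contextual bandits. We give a matching hard instance for every graph and every $m$. The algorithm knows neither the graph nor $m$.

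With one-step episodes, the result shows that the lower bound of Wen et al. is nearly tight for all directed graphs with self-loops, which was open. This conclusion extends to smoothed adversarial contexts.

## 1 Introduction

A retailer who stocks ten units and records the sales also learns what would have happened with any smaller stock. The outcome of a larger stock may stay hidden. One transition therefore informs many state-action pairs, and the information flows in one direction. The retailer may also have no control over the conditions in which each season begins.

Dann et al. (2020) formalized this as episodic reinforcement learning with a directed feedback graph on state-action pairs and adversarial initial states. For $T$ episodes of length $H$, they proved the upper and lower bounds
$$
\widetilde O\big(H\sqrt{\mathrm{mas}\cdot T}+\mathrm{mas}\cdot\widehat SH^2\big)
\qquad\text{and}\qquad
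\Omega\big(H\sqrt{\alpha T}\big).
$$
Here $\mathrm{mas}$ is the size of the largest induced acyclic subgraph, $\alpha$ is the independence number, and $\widehat S$ bounds the number of successors of a pair. The leading terms agree on undirected graphs. On a total order, however, $\alpha=1$ while $\mathrm{mas}$ is the number of vertices.

A gap remains even for $H=1$, which includes cross-learning contextual bandits with graphical feedback. For i.i.d. contexts, Huang and Huang (2025) obtain $\widetilde O(\sqrt{\alpha T})$. For $m$ adversarial contexts, Wen et al. (2024) prove a lower bound of $\Omega(\sqrt{\beta_mT})$ for large $T$, where
$$
\beta_m=\max\Big\{\sum_{i=1}^m|I_i|:\ I_1,\dots,I_m\text{ are disjoint independent sets with no edge from }I_j\text{ to }I_i\text{ for }j<i\Big\}.
$$
This quantity grows from $\beta_1=\alpha$ to $\mathrm{mas}$. Wen et al. match their bound for special graphs and special context sequences, and leave the general case open.

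Which graph parameter governs learning when an adversary influences where episodes start? We show that it is $\beta_m$ in both problems.

**Theorem 1 (Informal).** *If an adaptive adversary draws each initial state from one of $m$ unknown distributions, our algorithm has expected regret $\widetilde O(H\sqrt{\beta_mT}+\beta_m\widehat SH^5)$. For every graph and every $m$, there are instances on which the leading term is optimal up to logarithmic factors.*

The notation $\widetilde O$ hides logarithms of $T$, $H$ and the number of pairs. Taking point masses gives $m$ adversarial initial states. The learner is never told which distribution was used.

The improvement can be polynomial. Take a complete multipartite graph with $n$ parts of size $n$, and add a disjoint total order on $n^2$ vertices. For $m=n$ we have $\beta_m=2n$. Both $\mathrm{mas}$ and the largest union of $m$ independent sets, which are the parameters in earlier general upper bounds, equal $n^2+n$.

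**Contributions.** First, we close the gap in the leading term of Dann et al. with matching bounds in terms of $\beta_m$. Second, we settle the question of Wen et al. for all directed graphs with self-loops. Third, we extend the contextual result to any adversary whose context distributions are at most $m$ times a fixed unknown distribution. One algorithm gives all of these guarantees.

### 1.1 Technical Overview

**Averaging a frozen policy.** We start from the idea of Huang and Huang (2025). They freeze a snapshot of an entropy-regularized policy for an epoch, average it over the unknown context distribution, and only then apply a graph inequality. The averaging removes the number of contexts. We do the same with the occupancy measures of snapshots, averaged over the initial state.

**Ordering the epochs.** Applying the usual graph inequality to $r$ epochs separately costs $r\alpha$. This ignores that observations from earlier epochs remain useful. We prove an ordered inequality that costs only $\beta_r$. Since $\beta_r\le\lceil r/m\rceil\beta_m$, it suffices to cut time into $\widetilde O(m)$ epochs in which most snapshots stay fixed. These epochs exist only in the analysis, so they may depend on the unknown distributions.

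**Few snapshots.** Episodes that start elsewhere can make a state's snapshot obsolete by observing the pairs it was meant to explore. This can happen many times to a greedy explorer. Our snapshot maximizes an occupancy entropy weighted by uncertainty. When its own uncertainty halves, the maximum over all candidate policies falls by a fixed inverse-logarithmic fraction. Each exploration task therefore needs only polylogarithmically many snapshots, however the initial states are interleaved.

**Unknown transitions.** We plan with an entrywise lower bound on the transition kernel. At each accuracy level, $H-1$ cheap exploration tasks repair this bound one step at a time. One further task reaches the target accuracy, and only this task affects the leading term.

### 1.2 Related Work

**Bandits with feedback graphs.** The model is due to Mannor and Shamir (2011), and Alon et al. (2015) classified its minimax rates. Our ordered inequality extends their graph-sum lemma to sequences of measures. Cohen et al. (2016) showed that random play among under-observed arms attains the independence number without knowledge of the graph. Our entropy maximization serves a similar purpose.

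**Cross-learning.** Balseiro et al. (2019) introduced cross-learning, and Schneider and Zimmert (2023) introduced the epoch snapshots on which Huang and Huang build. Han et al. (2024) showed that adversarial contexts rule out the rate $\sqrt{\alpha T}$. Wen et al. attain $\beta_m$ for transitively closed graphs and for context sequences that never return to an earlier context. Our lower bound adapts their block construction. Huang and Huang allow adversarial losses and missing self-loops, neither of which we treat.

**Reinforcement learning.** Dann et al. is the closest work. Entropy on occupancy measures appears in Zimin and Neu (2013) and Hazan et al. (2019). We take policy elimination with step-by-step exploration of a truncated model from Qiao et al. (2022) and Zhang et al. (2022), and the total-variance argument from Azar et al. (2017). Recent bounds for adversarial losses (Li and Tsuchiya, 2026; Levy et al., 2026) concern MDPs without side observations.

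## 2 Problem Setup and Preliminaries

Let $\mathcal X$ be a finite set of state-action pairs in which every state has an action. A pair $x$ has an unknown loss distribution on $[0,1]$ with mean $\ell(x)$. It also has an unknown successor distribution $P(\cdot|x)$ supported on at most $\widehat S\le|\mathcal X|$ states.

The directed graph $G$ on $\mathcal X$ contains all self-loops, which are ignored in the definitions of $\alpha$, $\beta_m$ and $\mathrm{mas}$. Write $N(x)=\{y:y\to x\}$. Playing $y$ reveals a loss and a successor for every $x$ with $y\to x$, and the learner moves to the successor revealed for $y$. Given the past, each sample has its prescribed distribution. Samples revealed at the same step may be dependent. The learner knows $\mathcal X$, $H$, $\widehat S$ and $T\ge2$.

Before episode $t$, the learner fixes a Markov policy $\pi_t^s$ for every state $s$. The adversary uses the past to choose a distribution $\nu_t$, and the episode starts at $s_t\sim\nu_t$. For an integer $m\ge1$, we consider two conditions.

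- **Finite family.** Every $\nu_t$ belongs to a fixed set $\{\nu^1,\dots,\nu^m\}$.
- **Smoothness.** There is a fixed distribution $\nu$ with $\nu_t\le m\nu$ for all $t$.

The first implies the second, which is the smoothed adversary studied by Haghtalab et al. (2021).

Let $V_h^*$ be the optimal loss-to-go, and let $\pi^*$ be optimal at every step and state. For $x=(s,a)$, define the gap
$$g_h(x)=\ell(x)+PV^*_{h+1}(x)-V_h^*(s)\in[0,H].$$
With $\Delta_s(\pi)=V_1^\pi(s)-V_1^*(s)$, the regret is
$$
\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\sum_s\nu_t(s)\,\Delta_s(\pi_t^s).
$$

For a substochastic kernel $p$, let $q_h^{\pi,s,p}(x)$ be the probability that $\pi$, started at $s$, survives to step $h$ and plays $x$ there. These occupancy vectors form a polytope $\Omega(s,p)$ described by the flow equations. A point $q$ in it is realized by the policy $\pi_h(a|s')\propto q_h(s',a)$, chosen arbitrarily at states of zero mass.

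We write $\langle q,f\rangle=\sum_{h,x}q_h(x)f_h(x)$, so that $\Delta_s(\pi)=\langle q^{\pi,s,P},g\rangle$. Splitting a sequence of independent sets into consecutive groups of $m$ gives
$$
\beta_r\le\lceil r/m\rceil\,\beta_m. \tag{1}
$$

## 3 Algorithm

Let $\iota=\lceil C\log(2|\mathcal X|HT)\rceil$ for a large absolute constant $C$. Let $n_t(x)$ count all observations of $x$ before episode $t$. The empirical means $\widehat\ell_t(x)$ and $\widehat P_t(\cdot|x)$ take arbitrary valid values when $n_t(x)=0$. Define
$$
b_t(x)=\frac1{n_t(x)+H\iota},\qquad
\Psi_t(q)=\sum_{h,x}b_t(x)\,\phi(q_h(x)),\qquad
\phi(y)=y\log\frac ey .
$$

Each state runs its own process on these shared statistics. Before every episode, every process advances until it has a policy in force. Throughout the pseudocode, $t$ is the current episode.

### 3.1 Warm-up: one-step episodes

The basic routine reduces the uncertainty of every point of a polytope $\mathcal Q$ below a threshold $\theta$.

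> **Cover$(\mathcal Q,\theta)$.** While $\max_{\mathcal Q}\Psi_t>\theta$:
> 1. Take a *snapshot* $q\in\arg\max_{\mathcal Q}\Psi_t$ and record $z=\langle q,b_t\rangle$.
> 2. Keep the policy of $q$ in force for as long as $\langle q,b_t\rangle\ge z/2$.

We assume that the concave maximization is solved exactly. Since $\phi(y)\ge y$ on $[0,1]$, the routine ends with
$$
\langle q,b_t\rangle\le\theta\quad\text{for all }q\in\mathcal Q. \tag{2}
$$

When $H=1$, states are contexts and occupancies are distributions over arms. At accuracy $\varepsilon$, a context covers all distributions whose estimated gap is $O(\varepsilon)$, with $\theta$ of order $\varepsilon^2/\iota$. It then re-estimates the gaps and halves $\varepsilon$. This is Algorithm 1 below with $H=1$.

**Proposition 2.** *Consider cross-learning contextual bandits with stochastic losses and any directed graph on the arms that has all self-loops. Under smoothness, Algorithm 1 has regret $\widetilde O(\sqrt{\beta_mT})$. In particular, this holds for every adaptive sequence over $m$ contexts.*

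The proof is in Appendix F. The lower bound of Wen et al. shows that the rate is optimal up to logarithmic factors when $T$ is large and there are at least $m$ contexts.

### 3.2 From one step to many

For $H>1$, occupancies depend on the unknown kernel. We plan with
$$
\underline P_t(s'|x)=\max_{\tau\le t}\Big(1-\frac1{2H}\Big)\Big(\widehat P_\tau(s'|x)-\frac{3H\iota}{n_\tau(x)}\Big)_+,
$$
where terms with $n_\tau(x)=0$ are zero. This kernel increases with $t$ and, with high probability, stays below $P$. A policy then visits each pair at least as often as planned. If a row sum of $\underline P_t$ ever exceeds one, the algorithm plays arbitrarily from then on.

### 3.3 Algorithm statement

Set $L=\lceil\log_2T\rceil$, $\kappa=1/200$ and $n_0=14\widehat SH\iota$. The accuracy and thresholds at level $k$ are
$$
\varepsilon_k=H2^{-k},\qquad
\theta'_k=\frac{\kappa\varepsilon_k}{H^3n_0},\qquad
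\theta_k=\min\Big\{\theta_k',\frac{\kappa^2\varepsilon_k^2}{H^2\iota}\Big\}.
$$

> **Algorithm 1: the process of state $s$.**
> 1. Set $\widehat g=0$.
> 2. For each level $k=0,\dots,L-1$:
>    - For $j=1,\dots,H$, freeze $\mathcal Q=\{q\in\Omega(s,\underline P_t):\langle q,\widehat g\rangle\le12\varepsilon_k\}$. Run Cover$(\mathcal Q,\theta_k')$ if $j<H$, and Cover$(\mathcal Q,\theta_k)$ if $j=H$.
>    - Replace $\widehat g$ by the gap function of the empirical MDP $(\widehat\ell_t,\widehat P_t)$.
> 3. From then on, use a policy that takes only actions with $\widehat g=0$.

The set $\mathcal Q$ is nonempty because every state has an action with $\widehat g=0$ at every step. We call the snapshots of calls $j<H$ *preliminary* and those of call $H$ *final*.

## 4 Analysis

**Theorem 1 (Formal).** *Algorithm 1 satisfies the following bounds.*

*(a) Under the finite-family condition,*
$$\mathrm{Reg}_T=O\big(H\sqrt{\beta_mT}\,\iota^{7/2}+\beta_m\widehat SH^5\iota^8\big).$$

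*(b) Under smoothness,*
$$\mathrm{Reg}_T=O\Big(H^3\sqrt{\widehat S\beta_mT}\,\iota^{7/2}\Big).$$

We outline the argument here and give the full proof in the appendix.

**Reduction to counting.** A snapshot at level $k$ has gap $O(\varepsilon_k)$ (Lemma 7). It remains to bound the total probability, summed over episodes, that an episode starts in a state at level $k$.

**Lasting snapshots.** Cut $[T]$ into $r$ intervals, called epochs. Call $(t,s)$ *lasting* if the snapshot of $s$ at episode $t$ is still in force at the last episode of the epoch containing $t$. Such a snapshot is still uncertain after the epoch's earlier observations have been counted. The ordered graph inequality then bounds the total lasting mass at threshold $\theta$ by $\widetilde O(\beta_r/\theta)$ (Lemma 8).

**Expiring snapshots.** Each call to Cover takes $O(\iota^2)$ snapshots (Lemma 6). For a finite family, we end an epoch whenever, under some $\nu^c$, the expected number of remaining snapshots falls by a small fraction. Final snapshots need $\widetilde O(m)$ epochs and preliminary snapshots need $\widetilde O(mH)$. The mass at level $k$ is therefore
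$$
\widetilde O\Big(\frac{\beta_m}{\theta_k}+\frac{H\beta_m}{\theta_k'}\Big)
=\widetilde O\Big(\frac{\beta_mH^2}{\varepsilon_k^2}+\frac{\beta_m\widehat SH^5}{\varepsilon_k}\Big),
$$
which yields (a). For (b), we end an epoch whenever a fixed amount of $\nu$-mass has expired, and optimize that amount.

## 5 Lower Bound

**Theorem 3.** *Fix any directed graph $G_0$ with self-loops, $m\ge1$, $H\ge3$ and $T\ge\beta:=\beta_m(G_0)$. There is a class of MDPs with $\widehat S=2$ and $m$ initial states whose feedback graph $G$ is $G_0$ plus a disjoint clique. For a fixed sequence of initial states, every algorithm has regret at least $(H-2)\sqrt{\beta T}/32$ on some MDP in the class.*

Since $\beta_m(G)\le\beta+1$, this matches the leading term of Theorem 1(a). When $m\ge\mathrm{mas}$, it also shows that the parameter in the upper bound of Dann et al. is necessary. The theorem builds a state space around $G_0$. It does not assert that every grouping of the vertices into states is equally hard.

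*Proof.* Let $I_1,\dots,I_m$ attain $\beta$. Put $r=\lfloor T/\beta\rfloor$ and $\epsilon=(32r)^{-1/2}$.

Create one state with a single action for each vertex $v$ of $G_0$. Add $m$ initial states, a safe state, and two absorbing states called good and bad. The bad state has loss one and all other states have loss zero. The pairs outside $G_0$ form the clique, and all samples are independent.

Initial state $c$ has one action leading to the safe state and one action for each vertex $v$. The latter leads to $v$ if $v\in I_c$, and to the bad state otherwise. The safe state and the vertex states lead to one of the absorbing states. The probability of the bad state is $1/2-\epsilon$ from the safe state, $1/2-2\epsilon$ from a *marked* vertex, and $1/2$ from any other vertex.

Independently for each nonempty $I_c$, mark nothing with probability $1/2$, and otherwise mark a uniformly random vertex of $I_c$. Present the initial states in the order $1,\dots,m$, using state $c$ for $T_c=r|I_c|$ episodes. Any remaining episodes add nonnegative regret.

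Fix $c$ with $I_c\neq\emptyset$ and condition on the marks outside $I_c$. Let $\mathbb P_0$ and $\mathbb P_v$ be the laws of the history through block $c$ when nothing, respectively $v$, is marked in $I_c$. Let $N_0$ and $N_v$ count the visits to the safe state and to $v$ in that block.

No earlier set has an edge to $I_c$, and $I_c$ is independent. Up to the end of the block, $v$ is therefore observed exactly $N_v$ times, so
$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_v)=-\tfrac12\log(1-16\epsilon^2)\,\mathbb E_0N_v\le16\epsilon^2\,\mathbb E_0N_v .
$$
By the inequalities of Pinsker and Jensen, the total variation distance averaged over $v\in I_c$ is at most $\sqrt{8\epsilon^2r}=1/2$. The expected regret in the block is thus at least
$$
\frac{(H-2)\epsilon}2\Big(T_c-\mathbb E_0N_0+\frac1{|I_c|}\sum_{v\in I_c}\mathbb E_vN_0\Big)\ge\frac{(H-2)\epsilon T_c}4 .
$$
Sum over $c$ and use $r\ge T/(2\beta)$. ∎

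## 6 Conclusion

With $m$ adversarially selected initial distributions, the parameter $\beta_m$ determines the leading regret term, both in episodic MDPs and in cross-learning contextual bandits. Two questions remain. Our lower-order term contains $H^5$ where that of Dann et al. contains $H^2$, so their bound can be better for small $T$. For smoothed adversaries and $H>1$, our bound is nearly optimal in $\beta_m$ and $T$, but it does not match the lower bound in $H$ or $\widehat S$.

## A The Good Event and the Lower Kernel

Given the past and $\nu_t$, the expected number of observations of $x$ in episode $t$ is
$$
w_t(x)=\sum_s\nu_t(s)\sum_h\sum_{y\in N(x)}q_h^{\pi_t^s,s,P}(y).
$$
Define
$$
\sigma_h^2(x)=1+\mathrm{Var}_{P(\cdot|x)}(V^*_{h+1}),\qquad
\xi_{t,h}=\widehat\ell_t-\ell+(\widehat P_t-P)V^*_{h+1}.
$$
With probability at least $1-1/T$, the following hold for all $t,h,x,s'$, where (4) and (5) are required only if $n_t(x)\ge1$:
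$$
1+\sum_{\tau\le t}w_\tau(x)\le\frac2{b_t(x)}, \tag{3}
$$
$$
|\widehat P_t(s'|x)-P(s'|x)|\le\frac{P(s'|x)}{4H}+\frac{H\iota}{n_t(x)}, \tag{4}
$$
$$
|\xi_{t,h}(x)|\le\sqrt{\frac{\sigma_h^2(x)\iota}{n_t(x)}}+\frac{H\iota}{n_t(x)}. \tag{5}
$$

To obtain (3), note that an episode observes $x$ at most $H$ times. Hence
$$\exp\Big(\frac{(1-e^{-1})\sum_{\tau\le t}w_\tau(x)-n_{t+1}(x)}H\Big)$$
is a supermartingale. Apply Ville's inequality, a union bound over $x$, and $n_{t+1}\le n_t+H$.

The successive losses of a fixed pair are i.i.d., and so are its successive successors. Thus (4) and (5) follow from the inequalities of Bernstein and Hoeffding with a union bound that includes all sample sizes up to $HT$.

The failure event adds at most $H$ to the regret. All remaining arguments are pathwise on the good event.

We always have $|\xi_{t,h}|\le H$. Treating the cases $n_t(x)\ge H\iota$ and $n_t(x)<H\iota$ separately gives
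$$
|\xi_{t,h}(x)|\le\sqrt{2\iota\,\sigma_h^2(x)b_t(x)}+2H^2\iota\,b_t(x). \tag{6}
$$

Under any policy, $Y_h=\sum_{i<h}\ell(x_i)+V_h^*(s_h)$ lies in $[0,H]$ and satisfies $\mathbb E[Y_{h+1}|x_1,\dots,x_h]\ge Y_h$. The expected conditional variance of $Y_{h+1}$ is therefore at most $\mathbb EY_{h+1}^2-\mathbb EY_h^2$. Summing over $h$ gives
$$
\langle q^{\pi,s,P},\sigma^2\rangle\le H+H^2\le2H^2. \tag{7}
$$

**Lemma 4 (Lower kernel).** *Let $t\le t'$ and $p\in\{P,\widehat P_{t'}\}$. Then $\underline P_t\le p$. If $H\ge2$ and $\gamma=H/(H-1)$, then also*
$$
\sum_{s'}\big(p(s'|x)-\gamma\underline P_t(s'|x)\big)_+\le n_0b_t(x).
$$

*Proof.* Suppose $n_t(x)\ge1$, and put $a=1/(4H)$ and $y=H\iota/n_t(x)$. By (4), both $p$ and $\widehat P_t$ lie entrywise between $(1-a)P-y$ and $(1+a)P+y$. Therefore
$$
(1-2a)(\widehat P_t-3y)\le(1-a)P-y\le p.
$$
The same argument applies at each earlier time, and zero counts contribute zero. This proves the first claim.

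If $n_t(x)<H\iota$, the second claim holds because $n_0b_t(x)\ge1$. Otherwise, using $a\le1/8$,
$$
p\le\frac{1+a}{1-a}\Big(\frac{\underline P_t}{1-2a}+4y\Big)+y\le\gamma\underline P_t+7y .
$$
The support of $p(\cdot|x)$ has at most $\widehat S$ states, and $7\widehat Sy\le n_0b_t(x)$. ∎

## B An Ordered Graph Inequality

**Lemma 5.** *Let $\mu_1,\dots,\mu_r$ be nonnegative measures on $\mathcal X$ whose masses sum to at most $B$, where $B\ge1$. Put $W_i(x)=\sum_{j\le i}\mu_j(N(x))$. Then*
$$
\sum_{i=1}^r\sum_x\frac{\mu_i(x)}{1+W_i(x)}\le\beta_r(2+\log B).
$$

*Proof.* Fix $z>0$ and draw independent Poisson variables $Z_{i,x}$ with means $z\mu_i(x)$. Put $x$ in $I_i$ if $Z_{i,x}=1$ and $Z_{j,y}=0$ for every other $(j,y)$ with $j\le i$ and $y\in N(x)$. Since $x\in N(x)$, this event has probability $z\mu_i(x)e^{-zW_i(x)}$.

Suppose $y\in I_j$ and $x\in I_i$, with $j\le i$ and $(j,y)\ne(i,x)$. Then $y\notin N(x)$. So the sets are disjoint and independent, and no edge leads from an earlier set to a later one. Their total size is at most $\beta_r$.

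Taking expectations, and also using the bound on the total mass, we get
$$
F(z):=\sum_{i,x}\mu_i(x)e^{-zW_i(x)}\le\min\{B,\beta_r/z\}.
$$
The sum in the lemma equals $\int_0^\infty e^{-z}F(z)\,dz$. Splitting the integral at $1/B$ and $1$ bounds it by $1+\beta_r\log B+\beta_r$. ∎

## C Snapshot Stability

**Lemma 6.** *Every call Cover$(\mathcal Q,\theta)$ in Algorithm 1 takes at most $4\iota^2$ snapshots. A snapshot $q$ in force at episode $t$ satisfies $\langle q,b_t\rangle\ge\theta/(2\iota)$.*

*Proof.* Let $q$ be taken at time $t$, and write $\Phi_t=\max_{\mathcal Q}\Psi_t>\theta$. Put $u=\theta/(2H|\mathcal X|)$. For $C$ large enough, $\log(1/u)\le\iota/2$. The tangent bound $\phi(y)\le y\log(1/u)+u$ and $b_t\le1$ give
$$
\langle q,b_t\rangle\ge\Phi_t/\iota. \tag{8}
$$
Together with the expiry rule, this proves the second claim.

For the first claim, Pinsker's inequality gives
$$
2\phi\Big(\frac{y+y'}2\Big)-\phi(y)-\phi(y')\ge d(y,y'):=\frac{(y-y')^2}{2(y+y')},
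$$
with $d(0,0)=0$. For any $q'\in\mathcal Q$, the midpoint of $q$ and $q'$ lies in $\mathcal Q$. Optimality of $q$ therefore implies
$$
\Psi_t(q')\le\Phi_t-\sum_{h,x}b_t(x)\,d(q_h(x),q'_h(x)).
$$

Now let $t'\ge t$. We have $0\le b_t-b_{t'}\le b_t$, $\phi(y')\ge y'$, and
$$
y'+d(y,y')=\frac{y^2+3y'^2}{2(y+y')}\ge\frac y3 .
$$
It follows that
$$
\begin{aligned}
\Psi_{t'}(q')&\le\Phi_t-\sum_{h,x}(b_t-b_{t'})(x)\big[q_h'(x)+d(q_h(x),q_h'(x))\big]\\
&\le\Phi_t-\tfrac13\langle q,b_t-b_{t'}\rangle .
\end{aligned}
$$
If $q$ expires at $t'$, then (8) gives $\Phi_{t'}\le(1-1/(6\iota))\Phi_t$. Initially $\Phi_t\le H|\mathcal X|$, so the number of snapshots is at most $1+6\iota\log(H|\mathcal X|/\theta)\le4\iota^2$. ∎

## D Accuracy of Each Level

**Lemma 7.** *Every policy used by state $s$ at level $k<L$ has $\Delta_s(\pi)\le218\varepsilon_k$. The policy used after the last level has $\Delta_s(\pi)\le2\varepsilon_L$.*

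*Proof.* Fix $s$ and drop it from the notation. We prove the following by induction on $k\le L$. If the process enters level $k$ at time $\tau_0$ with table $\widehat g$, then for all $t\ge\tau_0$ and all Markov policies $\pi$,
$$
\langle q^{\pi,\underline P_t},\widehat g\rangle\le10\Delta(\pi)+2\varepsilon_k,
\qquad
\Delta(\pi)\le18\langle q^{\pi,\underline P_t},\widehat g\rangle+2\varepsilon_k. \tag{9}
$$
The second inequality and the definition of $\mathcal Q$ imply the lemma. Both inequalities hold at $k=0$, where $\widehat g=0$ and $\varepsilon_0=H$.

Assume (9) at level $k$, and suppose the level is completed. Let call $j$ end at time $\tau_j$, so that it planned with $\underline P_{\tau_{j-1}}$. For a policy $\pi$, write $q^{(j)}$ for its occupancy under that kernel. Put
$$
\underline q=q^{(H)},\qquad
\widehat q=q^{\pi,\widehat P_{\tau_H}},\qquad
\varepsilon=\varepsilon_k,\qquad
D=\varepsilon+\Delta(\pi).
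$$

**Coverage of all policies.** Under the kernel of call $j$, mix the occupancies of $\pi$ and $\pi^*$ with weights $\varepsilon/D$ and $1-\varepsilon/D$. By (9), the mixture belongs to that call's polytope. Hence (2) gives
$$
\langle q^{(j)},b_{\tau_j}\rangle\le\frac{\theta_k'D}\varepsilon\quad(j<H),
\qquad
\langle\underline q,b_{\tau_H}\rangle\le\frac{\theta_kD}\varepsilon. \tag{10}
$$

**Comparing occupancies.** We claim that, for $p\in\{P,\widehat P_{\tau_H}\}$ and every table $f$ with entries in $[0,H]$,
$$
\langle\underline q,f\rangle\le\langle q^{\pi,p},f\rangle\le3\langle\underline q,f\rangle+3\kappa D. \tag{11}
$$
For $H=1$ the occupancies coincide, so assume $H\ge2$. The left inequality follows from Lemma 4.

For the right inequality, let $u$ be the occupancy of $\pi$ when the transition at step $h$ uses the kernel $\min\{p,\gamma\underline P_{\tau_h}\}$. Then $u\le q^{\pi,p}$. Since the lower kernels increase with time and $\gamma^{H-1}\le3$, we also have
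$$u_h\le3q_h^{(h)}\le3\underline q_h.$$
By Lemma 4 and (10), the mass lost at transition $h$ is at most $3n_0\theta_k'D/\varepsilon=3\kappa D/H^3$. Thus $\|q_h^{\pi,p}-u_h\|_1\le3\kappa D/H^2$ for every $h$. Multiplying by $H$ and summing over $h$ proves (11).

**Estimation error.** Write $\xi=\xi_{\tau_H}$. By (6), (7), (10) and Cauchy–Schwarz,
$$
\langle\underline q,|\xi|\rangle\le\sqrt{\frac{4H^2\iota\,\theta_kD}\varepsilon}+\frac{2H^2\iota\,\theta_kD}\varepsilon\le3\kappa D .
$$
Then (11) yields
$$
\langle\widehat q,|\xi|\rangle\le12\kappa D. \tag{12}
$$

**The new gaps.** From here on, $\widehat g$ is the table computed at time $\tau_H$. Let $\widehat V$ be the optimal value of that empirical MDP, and put $\delta=\widehat V_1(s)-V_1^*(s)$. Telescoping $V^*$ and $\widehat V$ along trajectories of the empirical MDP gives
$$
\langle\widehat q,\widehat g\rangle=\langle\widehat q,g\rangle+\langle\widehat q,\xi\rangle-\delta. \tag{13}
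$$
Taking $\pi=\pi^*$ shows that $\delta\le12\kappa\varepsilon$. For general $\pi$, (11)–(13) now give
$$
\Delta(\pi)\le3\langle\widehat q,g\rangle+3\kappa D
\le3\langle\widehat q,\widehat g\rangle+75\kappa D
\le9\langle\underline q,\widehat g\rangle+84\kappa D .
$$
Since $84\kappa\le1/2$, we obtain $\Delta(\pi)\le18\langle\underline q,\widehat g\rangle+\varepsilon$. Later lower kernels only increase the right side, and $\varepsilon=2\varepsilon_{k+1}$. This is the second part of (9) at level $k+1$.

In particular, a policy using only actions with $\widehat g=0$ has $D\le2\varepsilon$. Applying (12) and (13) to it gives $\delta\ge-24\kappa\varepsilon$. For general $\pi$, therefore,
$$
\langle\widehat q,\widehat g\rangle\le\langle\widehat q,g\rangle+36\kappa D\le3\Delta(\pi)+39\kappa D .
$$
Finally, Lemma 4 and (11) give, for every $t$,
$$
\langle q^{\pi,\underline P_t},\widehat g\rangle\le\langle q^{\pi,P},\widehat g\rangle\le3\langle\widehat q,\widehat g\rangle+3\kappa D\le9\Delta(\pi)+120\kappa D\le10\Delta(\pi)+\varepsilon .
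$$
This completes the induction. ∎

## E The Mass of Lasting Snapshots

**Lemma 8.** *Consider any collection of snapshots whose thresholds are at least $\theta$, and any partition of $[T]$ into $r$ epochs. The sum of $\nu_t(s)$ over the lasting pairs $(t,s)$ whose snapshots belong to the collection is $O(\beta_r\iota^2/\theta)$. The partition may depend on the entire sample path.*

*Proof.* Let $\Lambda$ be this sum, and let $e_i$ be the last episode of epoch $i$. Write $q_t^s$ for the snapshot of $s$ at episode $t$. Summing over the counted pairs in epoch $i$, define
$$
\mu_i(x)=\sum_{(t,s)}\nu_t(s)\sum_hq_{t,h}^s(x).
$$
By Lemma 4, each snapshot is dominated by the true occupancy of its policy. Hence $W_i(x)\le\sum_{t\le e_i}w_t(x)$, and (3) gives $b_{e_i}(x)\le2/(1+W_i(x))$.

Each counted snapshot is in force at the end of its epoch. Lemmas 6 and 5 therefore give
$$
\frac{\theta\Lambda}{2\iota}\le\sum_{i,x}\mu_i(x)b_{e_i}(x)\le2\sum_{i,x}\frac{\mu_i(x)}{1+W_i(x)}\le2\beta_r\big(2+\log(HT)\big).\qquad∎
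$$

## F Assembly of the Main Theorem

Let $M_k=\sum_t\nu_t(\{s:s\text{ is at level }k\text{ in episode }t\})$. By Lemma 7, on the good event,
$$
\sum_{t,s}\nu_t(s)\Delta_s(\pi_t^s)\le218\sum_{k<L}\varepsilon_kM_k+2H. \tag{14}
$$

**Proof of Theorem 1(a).** Fix $k<L$, and let $p_t$ be the $\nu_t$-mass of states at levels at most $k$. Divide the snapshots of these levels into two collections. By Lemma 6, each state has at most $J$ snapshots in a collection, with the following values.

| Collection | $J$ | Thresholds at least |
|---|---|---|
| Preliminary | $4HL\iota^2$ | $\theta=\theta_k'$ |
| Final | $4L\iota^2$ | $\theta=\theta_k$ |

Fix one collection. Let $R_t(s)\le J$ count the snapshots of $s$ in it that are in force at some episode in $[t,T]$. For $c\in[m]$, put $R_t^c=\sum_s\nu^c(s)R_t(s)$. This is nonincreasing in $t$, and $R_t^c\le Jp_t$ whenever $\nu_t=\nu^c$.

Let $\rho=1-1/(4J)$. Take as epochs the maximal intervals on which all $m$ integers
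$$
\big\lfloor\log_\rho\big(\max\{R_t^c,1/T\}/J\big)\big\rfloor
$$
are constant. Each integer is nondecreasing and lies in $[0,4J\log(JT)]$, so there are $O(mJ\iota)$ epochs. By Lemma 8 and (1), the total lasting mass of the collection is $O(J\beta_m\iota^3/\theta)$.

Let $e$ be the end of the epoch containing $t$, and let $\nu_t=\nu^c$. If the snapshot of $(t,s)$ belongs to the collection but is not lasting, then $R_e(s)\le R_t(s)-1$. The $\nu_t$-mass of such states is thus at most
$$
R_t^c-R_e^c\le\frac{R_t^c}{4J}+\frac1T\le\frac{p_t}4+\frac1T .
$$

Each state counted by $p_t$ holds a snapshot from one of the two collections. Summing over $t$ and both collections gives
$$
\sum_tp_t\le\frac12\sum_tp_t+2+O\Big(\beta_m\iota^6\Big(\frac H{\theta_k'}+\frac1{\theta_k}\Big)\Big).
$$
Consequently,
$$
M_k\le\sum_tp_t=O\Big(\beta_m\iota^7\Big(\frac{H^2}{\varepsilon_k^2}+\frac{\widehat SH^5}{\varepsilon_k}\Big)\Big).
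$$
We also have $M_k\le T$. Since the accuracies decrease geometrically, $\sum_k\min\{T\varepsilon_k,B/\varepsilon_k\}=O(\sqrt{BT})$ for every $B>0$. Substituting into (14), with $B=\beta_mH^2\iota^7$ and $L\le\iota$, proves (a). ∎

**Proof of Theorem 1(b).** Fix $k<L$, and consider either the preliminary or the final snapshots of level $k$ alone. The corresponding parameters $(J,\theta)$ are $(4H\iota^2,\theta_k')$ and $(4\iota^2,\theta_k)$.

For $t<T$, let $d_t$ be the $\nu$-mass of states that have a snapshot of this collection in force at $t$ but not at $t+1$. Then $\sum_td_t\le J$.

Fix $z\in(0,1]$. End an epoch at the first $t$ for which the sum of $d$ over that epoch, including $d_t$, exceeds $z/m$. This creates at most $1+Jm/z$ epochs.

At each episode, the states whose snapshots are in the collection but are not lasting have $\nu$-mass at most $z/m$. By smoothness, their $\nu_t$-mass is at most $z$. Lemma 8 and (1) therefore bound the total mass of the collection by
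$$
zT+O\Big(\frac{J\beta_m\iota^2}{z\theta}\Big).
$$
Choose $z=\iota\sqrt{J\beta_m/(\theta T)}$ if this is at most one, and otherwise use the trivial bound $T$. In both cases the mass is $O(\iota\sqrt{J\beta_mT/\theta})$.

Adding the two collections and using $\varepsilon_k\le H$ gives
$$
\varepsilon_kM_k=O\Big(\iota^{5/2}\sqrt{\beta_mT}\,\Big(H+\sqrt{\varepsilon_k\widehat SH^5}\Big)\Big)=O\Big(\iota^{5/2}H^3\sqrt{\widehat S\beta_mT}\Big).
$$
Summing over the $L\le\iota$ levels in (14) proves (b). ∎

**Proof of Proposition 2.** Take $H=\widehat S=1$ and let $\mathcal X$ consist of the context-arm pairs. Draw an edge $(c,a)\to(c',a')$ exactly when $a\to a'$.

Two copies of one arm are joined in both directions. A sequence of sets in the definition of $\beta_m$ therefore contains at most one copy of each arm, and it projects to a valid sequence in the graph on the arms. Conversely, the graph on the arms embeds in any one context. The two graphs thus have the same $\beta_m$, and Theorem 1(b) applies.

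Finally, every distribution on $m$ contexts is at most $m$ times the uniform distribution, which gives the last sentence of the proposition. ∎
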